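# Confidence distribution selection in generalized linear mixed models with many candidate fixed and random effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The confidence distribution method of Lu et al. selects fixed and random effects by penalizing a quadratic summary of one unpenalized fit. Its oracle property was stated for fixed dimension, and we show by example that it can fail when a random effect is absent. In this paper, we modify the method and let both numbers of candidates grow. We consider normal, Poisson and logistic mixed models with $n$ clusters of bounded size, bounded and well-conditioned sub-Gaussian covariates, bounded means and variances of the linear predictors, and an explicit identifiability condition. With $p$ candidate fixed effects and $q$ candidate random effects, $r$ of them informative, the relevant dimension is $d=p+(r+1)q$, although the model has about $p+q^2/2$ parameters. For suitable weights and signals of larger order than $(d/n)^{1/2}$, the oracle property holds if $d=o(n^{1/2})$. For a true model of bounded size, selection is consistent if $d=o(n)$. For a diagonal covariance matrix, $q$ can be replaced by $\log(eq)$. The order $n^{1/2}$ is sharp for this estimator. In normal models with unstructured covariance, $r\ge1$, a true model of bounded size, signals bounded away from zero and $p+q\le n^{1-\alpha}$ for some $\alpha>0$, the oracle property holds if and only if $p+q=o(n^{1/2})$.

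**Keywords:** Adaptive LASSO, boundary parameter, confidence distribution, diverging dimension, generalized linear mixed model, oracle property

## 1 Introduction

In a generalized linear mixed model (GLMM), a covariate may affect the average response, and its effect may also vary between clusters. Selecting effects of the second kind is the harder task. A list of $q$ candidate random effects brings $q(q+1)/2$ covariance parameters, and an absent random effect puts the true parameter on the boundary of the parameter space.

Regularized joint selection was studied in fixed dimension by Bondell et al. [1] and Ibrahim et al. [2]. Hui et al. developed a quasi-likelihood method for growing clusters [3], and a hierarchical penalty whose theory lets the number of fixed effects grow [4]. Algorithms for large GLMMs are given in [5, 6]. Selection theory with many random effects is available for linear mixed models [7–9]. Yoshida and Yoshida [10] treat penalized estimation on the boundary in fixed dimension, working with the covariance matrix itself.

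Lu et al. [11] proposed to fit the full GLMM once and then to penalize the normal confidence distribution (CD) attached to the maximum likelihood estimator (MLE). The resulting convex problem is a least squares approximation in the sense of Wang and Leng [12]; see [13] for regular models of growing dimension. Theorem 1 of [11] asserts estimation consistency, selection consistency and the oracle property in fixed dimension, and the authors caution that the method may not extend to high dimension. The theorem also assumes that the MLE of the Cholesky factor is asymptotically normal with nonsingular information. This assumption fails when a random effect is absent, a singularity that is known from variance component testing [14]. We show in Section 5 that the conclusion can fail too.

In this paper, we construct a CD estimator that has all three properties under explicit conditions on the design, the signals and the weights, while the numbers of candidate and informative effects grow. Selection can be consistent with far more parameters than observations. For normal models with a true model of bounded size, we also find the exact order of dimension at which the oracle property is lost. We know of no earlier oracle theorem for Poisson or logistic mixed models with bounded clusters and an unstructured covariance matrix of growing dimension.

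Two existing ideas are important here. First, sign and positive semidefinite constraints can act as regularizers, as shown for least squares by Meinshausen [15] and by Slawski, Li and Hein [16]. We prove a counterpart for the nonconcave marginal likelihood. Second, a Newton step from a constrained estimator removes the effect of the boundary, as in Ketz [17]. Our threshold resembles Portnoy's condition for exponential families [18], but that condition, applied to the parameter count, would allow only $q=o(n^{1/4})$.

Section 2 gives the model and the conditions. Section 3 presents the estimator and its properties, and Section 4 treats computation and tuning. Section 5 contains two examples, and Section 6 is a discussion. Proofs are in the appendices.

## 2 Generalized linear mixed models

Let $(y_i,X_i,Z_i)$, $i=1,\dots,n$, be independent and identically distributed clusters, whose law may depend on $n$. Cluster $i$ has $m_i\ge1$ responses. The matrices $X_i$ and $Z_i$ have rows $x_{ij}^T$ and $z_{ij}^T$ of lengths $p\ge1$ and $q\ge1$; rows with $j>m_i$ are read as zero. Given the covariates and the random effect $b_i$, the responses are independent with linear predictor

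$$\eta_i=X_i\beta+Z_ib_i,\qquad b_i\sim N_q(0,D),$$

where $b_i$ is independent of the covariates. The responses are normal with variance $\phi$, Poisson with log link, or Bernoulli with logit link. In the last two cases $\phi$ is omitted everywhere.

Let $\mathbb D$ be the space of all symmetric $q\times q$ matrices (the *unstructured* case) or of all diagonal ones. The parameter $\theta=(\beta,D,\phi)$, with true value $\theta_0$, belongs to $\mathbb H=\mathbb R^p\times\mathbb D\times\mathbb R$. We write $\langle\cdot,\cdot\rangle$, $|\cdot|$ and $|\cdot|_1$ for the entrywise inner product, Euclidean norm and $\ell_1$ norm. The average over clusters is denoted by $P_n$.

The marginal likelihood of cluster $i$ depends on $\theta$ only through the linear map

$$A_i\theta=(X_i\beta,\;Z_iDZ_i^T,\;\phi).$$

Denote its logarithm at $u=(\mu,V,\phi)$ by $\ell_i(u)$, with gradient $\dot\ell_i$, Hessian $\ddot\ell_i$ and Fisher information $J_i(u)$. With $A_i^*$ the adjoint of $A_i$, put

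$$\bar\ell(\theta)=P_n\ell_i(A_i\theta),\qquad U(\theta)=P_nA_i^*\dot\ell_i(A_i\theta),\qquad H(\theta)=P_nA_i^*J_i(A_i\theta)A_i,$$

and $\mathcal I=EH(\theta_0)$. Fix a large constant $K$ and define

$$\mathcal K_i=\{(\mu,V,\phi):\ |\mu_j|\le K,\ V\succeq0,\ V_{jj}\le K\text{ for all }j,\ K^{-1}\le\phi\le K\},$$

$$\Theta=\{\theta\in\mathbb H: D\succeq0,\ K^{-1}\le\phi\le K\},\qquad \Theta_n=\{\theta\in\Theta:A_i\theta\in\mathcal K_i\text{ for all }i\}.$$

The unpenalized MLE $\hat\theta$ is any maximizer of $\bar\ell$ over $\Theta_n$.

Fixed effect $f$ is *informative* if $\beta_{0f}\ne0$, and random effect $k$ is informative if $D_{0,kk}>0$. Let their numbers be $f_0$ and $r$. The true model is the subspace $\mathbb H_S$ in which all other coefficients, rows and columns vanish. A subscript $S$ denotes projection or restriction to $\mathbb H_S$. Put

$$s=f_0+r^2+1,\quad w=q\quad\text{(unstructured)};\qquad s=f_0+r+1,\quad w=\log(eq)\quad\text{(diagonal)},$$

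and define

$$d=p+(r+1)w,\qquad \epsilon=(d/n)^{1/2}.$$

Thus $\dim\mathbb H_S\le s\le d$. The signal strength $\kappa_n$ is the smallest of $1$, the nonzero $|\beta_{0f}|$, and the eigenvalues of the informative $r\times r$ block of $D_0$.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. We use the following conditions.

**(C1) Design.** The $m_i$ and the entries of $X_i$ and $Z_i$ are bounded by $C$. Every row $x^T$ of either matrix satisfies $E\exp\{(v^Tx)^2/C\}\le2$ for all unit vectors $v$. With $\|\theta\|^2=E|A_i\theta|^2$,

$$\|\theta\|\ge c|\theta|\quad\text{and}\quad E|A_i\theta|^4\le C\|\theta\|^4\qquad\text{for all }\theta\in\mathbb H.$$

**(C2) True value.** Almost surely $|x_{ij}^T\beta_0|\le K/2$ and $z_{ij}^TD_0z_{ij}\le K/2$. Also $2/K\le\phi_0\le K/2$ and $\kappa_n>0$.

**(C3) Identifiability.**

- For Poisson responses, nothing more is required.
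- For normal responses, $E|Z_iBZ_i^T-I|^2\ge c$ for all $B\in\mathbb D$.
- For Bernoulli responses, there is an $f$ with $|\beta_{0f}|\ge c$ and the following property. For each $j\le m_i$, given $Z_i$ and the other entries of $x_{ij}$, the entry $x_{ijf}$ has a density that is at least $c$ on some interval of length $c$.

The normal condition says that the random effects cannot imitate the error variance. The Bernoulli condition asks for one continuous informative covariate, a familiar device for binary data [19]. The estimator does not need to know which covariate it is. Section 5 gives a design that satisfies all the conditions in arbitrarily large dimension.

## 3 Proposed regularized estimation

### 3.1 Construction of objective function

Write $\hat U=U(\hat\theta)$ and $\hat H=H(\hat\theta)$, and let

$$Q_0(\theta)=\langle\theta-\hat\theta,\hat H(\theta-\hat\theta)\rangle-2\langle\hat U,\theta-\hat\theta\rangle .$$

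If $\hat H$ is invertible, $\exp(-nQ_0/2)$ is proportional to a normal density with mean $\hat\theta+\hat H^{-1}\hat U$ and covariance $(n\hat H)^{-1}$. This density takes the place of the confidence density in [11]. We use it only as a loss, so $\hat H$ may be singular. For weights $\rho_f,\tau_k\in[0,\infty]$, which may depend on the data, define

$$Q(\theta)=Q_0(\theta)+\sum_{f=1}^p\rho_f|\beta_f|+\sum_{k=1}^q\tau_k\sum_{l=1}^q|D_{kl}|,\qquad \tilde\theta=\arg\min_{\theta\in\Theta}Q(\theta).\tag{1}$$

An infinite weight forces the corresponding entries to be zero. Informative intercepts may be given weight zero.

This construction differs from that of [11] in four ways. It uses $D$ instead of its Cholesky factor. It keeps the score $\hat U$, which need not vanish on the boundary. It uses the expected information, which makes $Q$ convex. Finally, it measures the rows of $D$ in the $\ell_1$ norm. As in [11], no integration is needed once the summary $(\hat\theta,\hat U,\hat H)$ is available.

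### 3.2 Statistical properties of the proposed estimator

The full fit already behaves as if the model had only $d$ parameters.

**Proposition 1.** *Under (C1)–(C3), if $d=o(n)$, then $\|\hat\theta-\theta_0\|=O_p(\epsilon)$.*

Let $a_n$ be the largest weight of an informative fixed or random effect, and let $b_n$ be the smallest weight of an uninformative one. For nonzero $h\in\mathbb H_S$, put $\sigma_h^2=\langle h,\mathcal I_S^{-1}h\rangle$. This is the information bound for $\langle h,\theta\rangle$ when the true model is known.

**Theorem 1.** *Assume (C1)–(C3), $sd=o(n)$ and $\kappa_n/\epsilon\to\infty$. Suppose that $s^{1/2}a_n=O_p(\epsilon)$ and $b_n/\epsilon\to\infty$ in probability. With probability tending to one, (1) has a unique solution, and the following hold.*

1. *(Estimation consistency) $|\tilde\theta-\theta_0|=O_p(\epsilon)$.*

2. *(Selection consistency) With probability tending to one, the nonzero entries of $\tilde\beta$ and the nonzero rows of $\tilde D$ are exactly the informative ones.*

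3. *(Oracle property) For every nonrandom sequence of nonzero $h\in\mathbb H_S$,*

$$\frac{\langle h,\tilde\theta-\theta_0\rangle}{\sigma_h}=\frac{\langle \mathcal I_S^{-1}h,U(\theta_0)\rangle}{\sigma_h}+O_p\Big(\frac dn+s^{1/2}a_n\Big).\tag{2}$$

*If $d=o(n^{1/2})$ and $(ns)^{1/2}a_n\to0$ in probability, then*

$$n^{1/2}\langle h,\tilde\theta-\theta_0\rangle/\sigma_h\xrightarrow{D}N(0,1),\tag{3}$$

*and $\sigma_h^2$ may be replaced by $\langle h,\hat H_S^{-1}h\rangle$.*

Proposition 1 and Theorem 1 are proved in Appendix A.

For a fixed model, the conditions on the weights for (3) are $n^{1/2}a_n\to0$ and $n^{1/2}b_n\to\infty$, as in [11]. Since $s\le d$, the condition $d=o(n^{1/2})$ implies $sd=o(n)$, so (3) needs no separate growth condition on $s$. The case $D_0=0$, in which the joint method of [11] is reported not to work, is included.

When $s$ is bounded, an unstructured $D$ may have $o(n)$ entries for the oracle property and $o(n^2)$ entries for selection. For diagonal $D$, the corresponding conditions are $p+\log q=o(n^{1/2})$ and $p+\log q=o(n)$.

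The term $d/n$ in (2) reflects a real bias, whether $p$ or $q$ is the larger dimension.

**Theorem 2.** *Consider normal responses and unstructured $D$. Assume (C1)–(C3), $s\le C$, $r\ge1$, $\kappa_n\ge c$, and $p+q\le n^{1-\alpha}$ for some $\alpha>0$. Suppose that $n^{1/2}a_n\to0$ and $b_n/\epsilon\to\infty$ in probability. Then (3) holds for every sequence $h$ if and only if $p+q=o(n^{1/2})$.*

The proof, in Appendix B, shows that overfitting in the full model biases the overall scale of the covariance downward.

### 3.3 An alternative estimation

The threshold can be passed if the score and information can be evaluated again. Put $\tilde\theta^{(1)}=\tilde\theta$. Let $\tilde\theta^{(k+1)}$ solve (1) with the same weights, but with $Q_0$ constructed at $\tilde\theta^{(k)}$ instead of $\hat\theta$.

**Corollary 1.** *Under the assumptions of Theorem 1, let $s\le C$ and $n^{1/2}a_n\to0$ in probability. For fixed $k$, if $d=o(n^{1-2^{-k}})$, then $\tilde\theta^{(k)}$ is selection consistent and satisfies (3).*

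The proof is at the end of Appendix A.

## 4 Optimization and determination of tuning parameters

Problem (1) is a weighted LASSO with a positive semidefinite constraint. The operator $\hat H$ need not be stored or inverted. Given the small matrices $J_i(A_i\hat\theta)$, it can be applied in $O\{n(p+q^2)\}$ operations.

The adaptive weights of Zou [20] take the form $\rho_f=\lambda|\hat\beta_f|^{-\varphi}$ and $\tau_k=\lambda\hat D_{kk}^{-\varphi}$, with $\varphi>0$. If $\kappa_n/\epsilon\to\infty$, Proposition 1 gives

$$a_n=O_p(\lambda\kappa_n^{-\varphi}),\qquad b_n^{-1}=O_p(\epsilon^{\varphi}/\lambda).$$

For example, let $s\le C$, $\kappa_n\ge c$ and $\varphi=1$. Then selection is consistent if $d/n\ll\lambda\le\epsilon$, and (3) holds if $d/n\ll\lambda\ll n^{-1/2}$.

Another choice is the one-step linearization [21] of the minimax concave penalty [22]:

$$\rho_f=(\lambda-|\hat\beta_f|)_+,\qquad \tau_k=(\lambda-\hat D_{kk})_+,\qquad \epsilon\ll\lambda\le\kappa_n/2 .$$

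By Proposition 1, $a_n=0$ and $b_n\ge\lambda/2$ with probability tending to one. Suitable weights therefore exist over the whole range of Theorems 1 and 2 and Corollary 1.

## 5 Examples

**Example 1: A design satisfying the conditions.** Fix $m_i=m\ge2$. Let the vectors $v_{i1},\dots,v_{im}$ be independent, with independent entries uniform on $[-1,1]$. Let $x_{ij}$ and $z_{ij}$ be fixed subvectors of $(1,\ v_{i1}+\dots+v_{ij})$ that contain the intercept. The covariates thus evolve as random walks.

The entries are bounded and the rows are sub-Gaussian. Each entry of $A_i\theta$ is a polynomial of degree at most two on a cube. Its $L_4$ norm is therefore at most an absolute constant times its $L_2$ norm [23]. Clearly $E(x_{i1}^T\beta)^2\ge|\beta|^2/3$.

For $B\in\mathbb D$, orthogonality of the centered monomials gives

$$\operatorname{var}(z_{i1}^TBz_{i1})\ge c(|B|^2-B_{11}^2).$$

With $t=\operatorname{tr}B-B_{11}$, the entries $(1,1)$, $(1,2)$ and $(2,2)$ of $Z_iBZ_i^T$ have means

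$$B_{11}+t/3,\qquad B_{11}+t/3,\qquad B_{11}+2t/3.$$

The first and third means control $B_{11}$, which completes (C1). The equality of the first two gives (C3) for normal responses. For Bernoulli responses, (C3) holds if a covariate outside $z_{ij}$ has a coefficient bounded away from zero. Finally, (C2) holds for large $K$ if $|\theta_0|_1\le C$, $\phi_0\ge c$ and $\kappa_n>0$.

**Example 2: Failure in Cholesky coordinates.** In [11], $D=\Gamma\Gamma^T$ with $\Gamma$ lower triangular and the uninformative effects listed last. The last diagonal entry of $\Gamma$ enters the likelihood only through its square. Its score is therefore identically zero when that effect is absent.

Take normal responses, $m_i=4$, and $X_i=Z_i=Z$ with columns $(1,1,1,1)^T$ and $(1,1,-1,-1)^T$. Let $\beta_0=(1,1)^T$, $D_0=\operatorname{diag}(1,0)$ and $\phi_0=1$. Conditions (C1)–(C3) hold, so Theorem 1 applies to $\tilde\theta$ with the weights of Section 4. The oracle limit law for $\phi$ is $N(0,2/3)$.

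Let $\check\phi$ be the CD-joint estimator of [11]. It uses the observed information in $(\beta,\Gamma,\phi)$ and penalizes the slope and the second row of $\Gamma$.

**Proposition 2.** *In this example, take any weights for which the CD-joint estimator sets the second row of $\Gamma$ to zero with probability tending to one. Then, with $\Phi$ the standard normal distribution function,*

$$\liminf_{n\to\infty}\Pr\{n^{1/2}(\check\phi-1)>x\}\ge\tfrac12\{1-\Phi(x)\}\qquad\text{for all }x>0 .$$

*In particular, $n^{1/2}(\check\phi-1)$ does not converge to $N(0,2/3)$.*

Parts (2) and (3) of Theorem 1 of [11] therefore cannot both hold here. The proof is in Appendix C.

## 6 Discussion

A single unpenalized fit can support selection in a GLMM with more parameters than observations. The reason is that $D-D_0$ has at most $r$ negative eigenvalues, so the covariance matrix costs of order $(r+1)q$ degrees of freedom. Efficient inference from that fit requires more, namely $d=o(n^{1/2})$.

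The results have limits. Theorem 2 concerns the estimator (1) in normal models, and is not a lower bound for all procedures. We do not claim that the signal condition or the selection condition $sd=o(n)$ is optimal. Cluster sizes are bounded, and the random effects are normal. As in [11], the MLE is taken as given, although computing it is a nonconvex problem. Theorem 1 in fact needs only an initial point of $\Theta_n$ with the rate in Proposition 1. We have not studied finite sample performance or tuning by an information criterion.

## Appendix A: Proof of Theorem 1

We abbreviate "with probability tending to one" by w.h.p. Put $u_i=A_i\theta_0$, $U_0=U(\theta_0)$, $H_0=H(\theta_0)$ and $\hat\Delta=\hat\theta-\theta_0$.

For $\Delta=(\Delta_\beta,\Delta_D,\Delta_\phi)$ in $\mathcal C=\Theta-\theta_0$, let $\delta_i(\Delta)$ be the Euclidean projection of $A_i\Delta$ onto the compact convex set $\mathcal K_i-u_i$. Then $|\delta_i(\Delta)|\le\min(C,|A_i\Delta|)$. If $\theta_0+\Delta\in\Theta_n$, then $\delta_i(\Delta)=A_i\Delta$ for all $i$.

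### A.1 Smoothness and curvature

**Lemma 1.** *Under (C1)–(C3), the following hold.*

*(a) On $\mathcal K_i$, the derivatives of $\ell_i$ of orders one to three are continuous and bounded by $M_i=C(1+|y_i|)^C$. For normal responses the exponent can be taken to be 2. Each moment of $M_i$ given the covariates is uniformly bounded. The information $J_i$ is bounded and Lipschitz, and under parameter $u$ we have $E_u\dot\ell_i(u)=0$ and $E_u\ddot\ell_i(u)=-J_i(u)$.*

*(b) For every $t_0$ there is $c>0$ such that, for $\Delta\in\mathcal C$ with $\|\Delta\|\le t_0$,*

$$E\{\ell_i(u_i)-\ell_i(u_i+\delta_i(\Delta))\}\ge c\|\Delta\|^2 .$$

*(c) We have $c\|v\|^2\le\langle v,\mathcal Iv\rangle\le C\|v\|^2$ for $v\in\mathbb H_S$. For normal responses this holds for all $v\in\mathbb H$.*

*Proof.* (a) The normal case follows from the explicit density, since $V+\phi I\succeq I/K$.

In the other cases the marginal probability is $f_u(y)=EF_y(\eta)$, where $\eta\sim N(\mu,V)$ and $F_y$ is the conditional likelihood. The function $F_y$ has bounded derivatives of every order. By Gaussian differentiation [24], the derivative of $EF_y(\eta)$ along a segment of $\mathcal K_i$ with direction $(\dot\mu,\dot V)$ is

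$$\langle\dot\mu,E\nabla F_y\rangle+\tfrac12\langle\dot V,E\nabla^2F_y\rangle.$$

This extends to singular $V$ by continuity. Hence the required derivatives of $\log f_u$ are polynomials in ratios $E\,\partial F_y/EF_y$, where $\partial$ is a partial derivative of order at most six.

For Bernoulli responses, $|\partial F_y|\le CF_y$. For Poisson responses, $\partial F_y/F_y$ is a polynomial in $y$ and the $e^{\eta_j}$. In that case $F_y\exp(e^{\eta_j}/2)\le2^{y_j}$, while Jensen's inequality gives $\log f_u(y)\ge-C(1+|y|)^2$. Therefore

$$E_u\{\exp(e^{\eta_j}/2)\mid y\}\le\exp\{C(1+|y|)^2\},$$

and so $E_u(e^{k\eta_j}\mid y)\le C_k(1+|y|)^{2k}$. This gives the envelope $M_i$.

Every moment of $y$ is bounded uniformly on $\mathcal K_i$, so $\sup_uf_u(y)$ decays faster than any power of $|y|$. We may thus differentiate under sums over $y$, which gives the remaining claims.

(b) Let $\mathrm{KL}_i$ be the Kullback–Leibler divergence given the covariates, so that the left side is $E\,\mathrm{KL}_i$. The projection acts separately on each $\mu_j$ and on $V$, and leaves $\phi$ unchanged. If it moves the point, the image has some $|\mu_j|=K$ or $V_{jj}=K$. By (C2), $|\delta_i(\Delta)|\ge c\min(|A_i\Delta|,1)$. The Paley–Zygmund inequality and (C1) give

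$$E\min(|A_i\Delta|^2,1)\ge c\min(\|\Delta\|^2,1).\tag{4}$$

It therefore suffices to prove $E\,\mathrm{KL}_i\ge cE|\delta_i(\Delta)|^2$, or an analogue of this bound.

We use the following fact. If a statistic has bounded second moments under two laws, the squared difference of its two means is at most $C$ times their Kullback–Leibler divergence. This follows from the Cauchy–Schwarz inequality, through the Hellinger distance.

*Poisson responses.* We have

$$Ey_j=e^{\mu_j+V_{jj}/2},\qquad E\{y_j(y_k-1_{j=k})\}=Ey_j\,Ey_k\,e^{V_{jk}}.$$

On $\mathcal K_i$, the pair $(\mu,V)$ is a Lipschitz function of these moments. Hence $\mathrm{KL}_i\ge c|\delta_i(\Delta)|^2$.

*Normal responses.* Put $A_i'\Delta=(X_i\Delta_\beta,\ Z_i\Delta_DZ_i^T+\Delta_\phi I)$. By (C3), $E|A_i'\Delta|^2\ge c\Delta_\phi^2$, and hence $E|A_i'\Delta|^2\ge c\|\Delta\|^2$ on $\mathbb H$.

If the projection does not move the point, the mean and covariance of $y_i$ change by $A_i'\Delta$. If it does, either a mean changes by at least $K/2$, or a variance rises from at most $K$ to at least $K+1/K$. Thus $\mathrm{KL}_i\ge c\min(|A_i'\Delta|^2,1)$. Since $|A_i'\Delta|\le C|A_i\Delta|$, inequality (4) also holds for $A_i'$.

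*Bernoulli responses.* Let $\sigma$ be the logistic function, and put $\Psi(\mu,v)=E\sigma(\mu+v^{1/2}\xi)$ with $\xi\sim N(0,1)$. Write $[\,\cdot\,]$ for truncation to $[-K,K]$. We claim that

$$\int_0^1\{\Psi([a+bt],v)-\Psi(a_0+b_0t,v_0)\}^2dt\ge c\,|(a,b,v)-(a_0,b_0,v_0)|^2\tag{5}$$

on the compact set where $|a|,|b|\le C$, $v,v_0\in[0,K]$, $|b_0|\ge c$, and $|a_0+b_0t|\le K/2$ on $[0,1]$.

Suppose first that the integral is zero. The second function is strictly monotone, so no truncation occurs. By analyticity, $\Psi(a+bt,v)=\Psi(a_0+b_0t,v_0)$ for all real $t$. The expansion

$$\Psi(\mu,v)=e^{\mu+v/2}-e^{2\mu+2v}+O(e^{3\mu}),\qquad\mu\to-\infty,$$

then shows that the two triples are equal.

If (5) failed, compactness would therefore give two sequences of triples with a common limit, along which the ratio of the integral to the squared distance tends to zero. Truncation is eventually inactive. A limit $(\alpha_1,\alpha_2,\alpha_3)$ of the normalized differences is a unit vector satisfying

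$$(\alpha_1+\alpha_2t)\Psi_\mu+\tfrac12\alpha_3\Psi_{\mu\mu}=0\quad\text{at }(a_0+b_0t,v_0).$$

This holds on $[0,1]$, and so on $\mathbb R$. The ratio $\Psi_{\mu\mu}/\Psi_\mu$ is bounded because $|\sigma''|\le\sigma'$, so $\alpha_2=0$. The ratio is not constant because $\Psi_\mu$ is a probability density on $\mathbb R$, so $\alpha_3=\alpha_1=0$. This contradiction proves (5).

Now write $\delta_i(\Delta)=(\delta_\mu,\delta_V)$. Let $\pi_j$ and $\pi_{jk}$ be the resulting changes in $Ey_{ij}$ and $Ey_{ij}y_{ik}$. Their squares are at most $C\,\mathrm{KL}_i$.

Condition as in (C3), which fixes $\delta_V$, and rescale the interval there to $[0,1]$. The slope $b$ is bounded because $\|\Delta\|\le t_0$. If $|a|>K+|b|$, we may reduce $|a|$ to $K+|b|$ without changing $[a+bt]$. Hence (5) gives $E\sum_j\delta_{V,jj}^2\le CE\sum_j\pi_j^2$.

Since $\Psi_\mu\ge c$ on compact sets, $|\delta_{\mu,j}|\le C(|\pi_j|+|\delta_{V,jj}|)$. For $j\ne k$, the derivative of $Ey_{ij}y_{ik}$ in $V_{jk}$ is $E\sigma'(\eta_j)\sigma'(\eta_k)\ge c$. Integration along the segment between the two parameters gives

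$$|\delta_{V,jk}|\le C(|\pi_{jk}|+|\delta_\mu|+|\delta_{V,jj}|+|\delta_{V,kk}|).$$

Together these bounds give $E|\delta_i(\Delta)|^2\le CE\,\mathrm{KL}_i$.

(c) The upper bound follows from (a). For $v\in\mathbb H_S$ and small $t$, (C2) gives $tv\in\mathcal C$ and $\delta_i(tv)=tA_iv$. Apply (b), divide by $t^2$ and let $t\to0$. For normal responses, the explicit information gives $\langle v,\mathcal Iv\rangle\ge cE|A_i'v|^2$ for all $v$. ∎

### A.2 A maximal inequality

Let $\varsigma_i$ and $\varsigma_{ik}$ denote independent random signs. We use two standard results.

- *Vector contraction* [25]. If real functions $\psi_i$ and vector functions $g_i$ on a countable set satisfy $|\psi_i(t)-\psi_i(t')|\le|g_i(t)-g_i(t')|$, then
$$E\sup_t\sum_i\varsigma_i\psi_i(t)\le\sqrt2\,E\sup_t\sum_{i,k}\varsigma_{ik}g_{ik}(t).$$
Our suprema reduce to countable ones by continuity.

- *Bernstein's maximal inequality* [26]. If $Y_{iv}$, $v\le N$, are centered, independent over $i$, and satisfy $E|Y_{iv}|^k\le k!\,C^kb^{k-2}$ for all $k\ge2$, then
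$$E\max_v|P_nY_{iv}|\le C'\big[\{\log(2N)/n\}^{1/2}+b\log(2N)/n\big].$$

**Lemma 2.** *Assume (C1), (C2) and $d\le n$. Let $\psi_i$ be a function on $\mathcal K_i-u_i$, determined by cluster $i$ through a common rule. Suppose that $\psi_i(0)=0$ and that $\psi_i$ has Lipschitz constant $L_i$ with $EL_i^4\le C$. Then, for all $t>0$,*

$$E\sup_{\Delta\in\mathcal C,\ \|\Delta\|\le t}|(P_n-E)\psi_i(\delta_i(\Delta))|\le C(t\epsilon+\epsilon^2).$$

*Proof.* Let $\mathcal V$ be the set of unit vectors $v$ with $vv^T\in\mathbb D$. Every matrix in $\mathbb D$ has an orthonormal eigenbasis in $\mathcal V$. For $v\in\mathcal V$, (C1) gives

$$c\le E|Z_iv|^4\le(E|Z_iv|^2)^{1/2}(E|Z_iv|^6)^{1/2},$$

so $c\le E|Z_iv|^2\le C$.

Split $\Delta_D$ into positive and negative parts $\Delta_+-\Delta_-$. As a quadratic form, $\Delta_D$ is nonnegative on the kernel of $D_0$. Hence $\Delta_-$ has rank at most $r$, and $\operatorname{tr}\Delta_-\le r^{1/2}|\Delta_D|$. Moreover,

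$$c\operatorname{tr}\Delta_+\le E\operatorname{tr}(Z_i\Delta_+Z_i^T)\le E\operatorname{tr}(Z_i\Delta_DZ_i^T)+C\operatorname{tr}\Delta_- .$$

The nuclear norm of $\Delta_D$ therefore satisfies

$$|\Delta_D|_*\le C(r+1)^{1/2}\|\Delta\|\qquad(\Delta\in\mathcal C).\tag{6}$$

Put $L_i'=L_i1(L_i\le1/\epsilon)$. By the Cauchy–Schwarz inequality and (C1), for unit $v$ and $k\ge2$,

$$E|L_i'(v^Tz_{ij})(v^Tz_{il})|^k\le k!\,C^k\epsilon^{2-k}.$$

The supremum of the absolute value of a quadratic form over $\mathcal V$ is at most twice its maximum over a fixed set of $e^{Cw}$ vectors. In the unstructured case this set is a $1/4$-net, and in the diagonal case it consists of the coordinate vectors. Since $\epsilon\ge(w/n)^{1/2}$, Bernstein's inequality gives

$$E\sup_{v\in\mathcal V}|P_n\varsigma_iL_i'(v^Tz_{ij})(v^Tz_{il})|\le C(w/n)^{1/2}.\tag{7}$$

The same bound holds for the $x_{ij}$ over all unit vectors, with $p$ in place of $w$.

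Clusters with $L_i>1/\epsilon$ contribute at most $CE\{L_i1(L_i>1/\epsilon)\}\le C\epsilon^3$ to the quantity in the lemma. For the other clusters, symmetrization and vector contraction give the bound

$$CE\sup_\Delta P_nL_i'\sum_k\varsigma_{ik}(A_i\Delta)_k.$$

By the Cauchy–Schwarz inequality, the terms in $\Delta_\beta$ and $\Delta_\phi$ contribute at most $Ct(p/n)^{1/2}$. By (6) and (7), the terms in $\Delta_D$ contribute at most $Ct\{(r+1)w/n\}^{1/2}$. ∎

Call a random $\bar\Delta$ *admissible* if $\|\bar\Delta\|=O_p(\epsilon)$ and $\theta_0+\bar\Delta\in\Theta_n$ w.h.p. Suppose that $\psi_i$ is as in Lemma 2 and that $|E\psi_i(\delta_i(\Delta))|\le C\|\Delta\|^2$ on $\mathcal C$. Then every admissible $\bar\Delta$ satisfies

$$P_n\psi_i(A_i\bar\Delta)=O_p(\epsilon^2).\tag{8}$$

By (C1), this applies to $\psi_i(\delta)=\omega_i|\delta|^2$ whenever $\omega_i$ is a function of cluster $i$ with $E\omega_i^4\le C$. Thus

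$$P_n\omega_i|A_i\bar\Delta|^2=O_p(\epsilon^2).\tag{9}$$

### A.3 Proof of Proposition 1

Apply symmetrization and (7) with $L_i'=1$. W.h.p., $P_n|X_iv|^2\ge c$ for all unit $v$, and $P_n|Z_iv|^2\ge c$ for all $v\in\mathcal V$. On this event every $\theta\in\Theta_n$ has $|\beta|+\operatorname{tr}D\le C$. Hence $\Theta_n$ is compact, $\hat\theta$ exists, and $\|\hat\Delta\|\le t_0$ for a constant $t_0$.

Take $\psi_i(\delta)=\ell_i(u_i+\delta)-\ell_i(u_i)$. Since $\theta_0\in\Theta_n$, we have $P_n\psi_i(\delta_i(\hat\Delta))\ge0$. On the shell $2^j\epsilon<\|\Delta\|\le\min(2^{j+1}\epsilon,t_0)$, Lemma 1(b) bounds the mean by $-c4^j\epsilon^2$. By Lemma 2 and Markov's inequality, $\hat\Delta$ lies in this shell with probability at most $C2^{-j}$. Sum over $j\ge j_0$ and let $j_0$ grow. ∎

### A.4 Proof of the three assertions

We use only that $\hat\Delta$ is admissible. By (C1), $|A_iv|\le C|v|_1$ on $\mathbb H$, and $|v|_1\le Cs^{1/2}\|v\|$ on $\mathbb H_S$. With $G=\hat U+\hat H\hat\Delta$,

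$$Q_0(\theta_0+\Delta)=\langle\Delta,\hat H\Delta\rangle-2\langle G,\Delta\rangle+\text{constant}.$$

*The quadratic term.* In the coordinate basis of $\mathbb H_S$, the entries of $H_0$ and $P_nA_i^*A_i$ are averages of bounded variables. Both restricted matrices are therefore within $O_p(s/n^{1/2})=o_p(1)$ of their means in Frobenius norm. In particular, w.h.p. $P_n|A_iv|^2\le2\|v\|^2$ on $\mathbb H_S$. By the Lipschitz property of $J_i$ and (9),

$$|\langle v,(\hat H-H_0)v\rangle|\le CP_n|A_i\hat\Delta||A_iv|^2\le Cs^{1/2}\|v\|\,P_n|A_i\hat\Delta||A_iv|=O_p(s^{1/2}\epsilon)\|v\|^2$$

uniformly on $\mathbb H_S$. Since $sd=o(n)$, Lemma 1(c) gives

$$\langle v,\hat Hv\rangle=\{1+o_p(1)\}\langle v,\mathcal Iv\rangle\quad\text{uniformly on }\mathbb H_S.\tag{10}$$

*The linear term.* We have $\langle G-U_0,v\rangle=P_n\langle R_i(A_i\hat\Delta),A_iv\rangle$, where

$$R_i(\delta)=\dot\ell_i(u_i+\delta)-\dot\ell_i(u_i)+J_i(u_i+\delta)\delta .$$

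By Lemma 1(a), $R_i$ has Lipschitz constant $CM_i$, and

$$R_i(\delta)=\{\ddot\ell_i(u_i)+J_i(u_i)\}\delta+O(M_i|\delta|^2).\tag{11}$$

The matrix in braces has mean zero given the covariates. The Cauchy–Schwarz inequality and (9) with $\omega_i=M_i^2$ give

$$|\langle G-U_0,v\rangle|\le O_p(\epsilon)(P_n|A_iv|^2)^{1/2}\quad\text{uniformly on }\mathbb H.$$

Each entry of $U_0$ is an average of centered variables bounded by $CM_i$. Hence $E|U_{0,S}|^2\le Cs/n$. By symmetrization and the maximal inequality for sums of random signs, the largest absolute entry of $U_0$ has expectation at most $C\{\log(p+q^2+1)/n\}^{1/2}\le C\epsilon$. Consequently, uniformly in $v$,

$$|\langle G,v\rangle|\le O_p(\epsilon)|v|_1\ \text{ on }\mathbb H,\qquad |\langle G,v\rangle|\le O_p(\epsilon)\|v\|\ \text{ on }\mathbb H_S.\tag{12}$$

**Parts 1 and 2.** We solve the problem on the true model and then check global optimality, in the manner of [27]. By (10), w.h.p. $Q$ has a unique minimizer $\theta^\circ=\theta_0+\Delta^\circ$ on $\Theta\cap\mathbb H_S$. The inequality $Q(\theta^\circ)\le Q(\theta_0)$ and (12) yield

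$$c\|\Delta^\circ\|^2\le\{O_p(\epsilon)+Cs^{1/2}a_n\}\|\Delta^\circ\|,$$

so $\|\Delta^\circ\|=O_p(\epsilon)$. Also $\max_i|A_i\Delta^\circ|=O_p(s^{1/2}\epsilon)=o_p(1)$, so $\Delta^\circ$ is admissible by (C2).

We have $|\langle\hat H\Delta^\circ,v\rangle|\le C|v|_1P_n|A_i\Delta^\circ|$. Together with (12), this gives $|\langle\nabla Q_0(\theta^\circ),v\rangle|\le O_p(\epsilon)|v|_1$ uniformly on $\mathbb H$.

Let $\theta\in\Theta$. Setting rows and the matching columns to zero preserves positive semidefiniteness, so $\theta_S\in\Theta$. By symmetry, the entry $D_{kl}$ has weight $(\tau_k+\tau_l)/2$ in (1). Every entry outside the true model thus has weight at least $b_n/2$. Writing "pen" for the penalty, convexity of $Q_0$ gives

$$Q(\theta)-Q(\theta^\circ)\ge\big[\langle\nabla Q_0(\theta^\circ),\theta_S-\theta^\circ\rangle+\operatorname{pen}(\theta_S)-\operatorname{pen}(\theta^\circ)\big]+\{b_n/2-O_p(\epsilon)\}|\theta-\theta_S|_1 .$$

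The square bracket is nonnegative by the optimality of $\theta^\circ$. The last coefficient does not depend on $\theta$ and is positive w.h.p. Hence $\theta^\circ$ is w.h.p. the unique solution of (1), which proves part 1.

Since $\kappa_n/\epsilon\to\infty$, w.h.p. the informative coefficients of $\theta^\circ$ are nonzero and its informative covariance block is positive definite. This proves part 2.

**Part 3.** W.h.p. $\theta^\circ$ is interior to $\Theta\cap\mathbb H_S$ relative to $\mathbb H_S$. The optimality conditions then give

$$|\langle v,\hat H\Delta^\circ-G\rangle|\le Cs^{1/2}a_n\|v\|\qquad(v\in\mathbb H_S).\tag{13}$$

Take $v=\mathcal I_S^{-1}h/\sigma_h$. Then $\langle v,\mathcal Iv\rangle=1$, so $\|v\|\le C$ and $E|A_iv|^4\le C$. We bound three errors.

First, $\psi_i(\delta)=\langle R_i(\delta),A_iv\rangle$ has Lipschitz constant $CM_i|A_iv|$, whose fourth moment is bounded. By (11) and (C1),

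$$|E\psi_i(\delta_i(\Delta))|\le CE|A_i\Delta|^2|A_iv|\le C\|\Delta\|^2.$$

Hence (8) gives $\langle v,G-U_0\rangle=O_p(\epsilon^2)$.

Second, (9) with $\omega_i=|A_iv|$ gives

$$|\langle v,(\hat H-H_0)\Delta^\circ\rangle|\le CP_n|A_iv|(|A_i\hat\Delta|^2+|A_i\Delta^\circ|^2)=O_p(\epsilon^2).$$

Third, each entry of $(H_0-\mathcal I)v$ is centered with variance at most $C/n$. Hence

$$\langle v,(H_0-\mathcal I)\Delta^\circ\rangle=O_p\{(s/n)^{1/2}\epsilon\}=O_p(\epsilon^2).$$

Substituting these bounds into (13) gives (2). The summands of $\langle v,U_0\rangle$ have mean zero, variance one and bounded fourth moment, so Lyapunov's theorem gives (3). Finally, (10) implies that $\langle h,\hat H_S^{-1}h\rangle/\sigma_h^2\to1$ in probability. ∎

### A.5 Proof of Corollary 1

Section A.4 turns an admissible starting point into an admissible solution. It therefore applies at every step, and each step is selection consistent. Put $\Delta^{(j)}=\tilde\theta^{(j)}-\theta_0$. By (2),

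$$\Delta^{(1)}=\mathcal I_S^{-1}U_{0,S}+o_p(n^{-1/2})+O_p(d/n).$$

Later steps start from a point of $\mathbb H_S$, which has bounded dimension. At step $j+1$, (11) gives $|(G-U_0)_S|=O_p(n^{-1/2}|\Delta^{(j)}|+|\Delta^{(j)}|^2)$. By (10) and (13),

$$\Delta^{(j+1)}=\mathcal I_S^{-1}U_{0,S}+o_p(n^{-1/2})+O_p(|\Delta^{(j)}|^2).$$

By induction, the remainder at step $k$ is $o_p(n^{-1/2})+O_p\{(d/n)^{2^{k-1}}\}=o_p(n^{-1/2})$. ∎

## Appendix B: Proof of Theorem 2

Here $d$ and $p+q$ have the same order, so sufficiency follows from Theorem 1. For necessity, suppose that (3) holds for every $h$, and pass to a subsequence on which $d\ge cn^{1/2}$.

Let $v=(0,D_0,\phi_0)$ and $h=\mathcal I_Sv$, so that $c\le\sigma_h\le C$. Since $s$ is bounded, (3) implies $|\tilde\theta-\theta_0|=O_p(n^{-1/2})$. By (10) and (13), $n^{1/2}\langle v,G\rangle/\sigma_h$ then converges to $N(0,1)$. So does $n^{1/2}\langle v,U_0\rangle/\sigma_h$. These two limits are incompatible with

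$$\langle v,G-U_0\rangle\le-c\epsilon^2\quad\text{w.h.p.},\tag{14}$$

because $n^{1/2}\epsilon^2\ge c$. We prove (14) in three steps. Note that $\max_iM_i=O_p(\log n)$ and $\epsilon\le Cn^{-\alpha/2}$.

**Step 1: Comparison with the likelihood ratio.** Let $\Omega_i=Z_iD_0Z_i^T+\phi_0I$, and let $\hat\Omega_i$ be its value at $\hat\theta$. Put

$$B_i=\Omega_i^{1/2}\hat\Omega_i^{-1}\Omega_i^{1/2}-I,\qquad \xi_i=\Omega_i^{-1/2}(y_i-X_i\beta_0),\qquad e_i=\Omega_i^{-1/2}(y_i-X_i\hat\beta).$$

The normal score and information give

$$\langle v,G\rangle=\tfrac12P_n\operatorname{tr}\{(I+B_i)^2(e_ie_i^T-I)\},\qquad \langle v,U_0\rangle=\tfrac12P_n\operatorname{tr}(\xi_i\xi_i^T-I).$$

Write $\Lambda=\bar\ell(\hat\theta)-\bar\ell(\theta_0)=\Lambda_1+\Lambda_2$, splitting at the point $(\hat\beta,D_0,\phi_0)\in\Theta_n$. Then

$$\Lambda_1=\tfrac12P_n(|\xi_i|^2-|e_i|^2),$$

$$0\le\Lambda_2=\tfrac12P_n\{\log\det(I+B_i)-e_i^TB_ie_i\}\le-\tfrac12P_n\operatorname{tr}\{B_i(e_ie_i^T-I)\}.$$

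Regard $\operatorname{tr}\{B_i^2(e_ie_i^T-I)\}$ as a function $\psi_i(\delta)$ of $\delta=A_i\hat\Delta$. Expanding $(I+B_i)^2$ gives

$$\langle v,G-U_0\rangle\le-\Lambda_1-2\Lambda_2+\tfrac12P_n\psi_i(A_i\hat\Delta)\le-\Lambda+\tfrac12P_n\psi_i(A_i\hat\Delta).\tag{15}$$

**Step 2: The last term of (15) is $o_p(\epsilon^2)$.** On $\mathcal K_i-u_i$ we have $|\psi_i|\le CM_i$ and $|\nabla\psi_i(\delta)|\le CM_i|\delta|$. For fixed $\delta$, the mean of $\psi_i(\delta)$ given the covariates is $|B_i\Omega_i^{-1/2}\delta_\mu|^2\le C|\delta|^4$.

Let $\nu=1/\log n$, and let $\Pi$ be radial projection onto the ball of radius $\nu$. It maps $\mathcal K_i-u_i$ into itself. Applying (8) to $\nu^{-1}\psi_i\circ\Pi$ gives

$$P_n\psi_i(\Pi A_i\hat\Delta)=O_p(\nu\epsilon^2).$$

It remains to count the clusters with $|A_i\hat\Delta|>\nu$. Let $k=\lceil d/\log^2n\rceil$. For a fixed unit vector $g$, a fixed $j$ and a fixed set $\mathcal J$ of $k$ clusters, (C1) gives

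$$\Pr\Big\{\sum_{i\in\mathcal J}(g^Tz_{ij})^2>Ct\Big\}\le2^ke^{-t}.$$

The same holds for $x_{ij}$. Take a union bound over $1/4$-nets and the at most $n^k$ sets $\mathcal J$. W.h.p., all the matrices $\sum_{\mathcal J}X_i^TX_i$ and $\sum_{\mathcal J}Z_i^TZ_i$ have operator norm at most $Cd$. By (6), uniformly in $\mathcal J$,

$$\sum_{i\in\mathcal J}|A_i\hat\Delta|\le C\{(kd)^{1/2}|\hat\Delta_\beta|+d|\hat\Delta_D|_*+k|\hat\Delta_\phi|\}=O_p(d\epsilon)=o_p(k\nu).$$

Hence w.h.p. fewer than $k$ clusters have $|A_i\hat\Delta|>\nu$. They change the average by $O_p(k\log n/n)=o_p(\epsilon^2)$.

**Step 3: W.h.p. $\Lambda\ge c\epsilon^2$.** Let $\gamma$ be a leading eigenvector of $D_0$, scaled so that $|\gamma|^2$ equals its eigenvalue. Then $\gamma\gamma^T\preceq D_0$, $|\gamma|\ge c$ and $|Z_i\gamma|\le C$. For $g=(g_1,g_2)\in\mathbb R^p\times\mathbb R^q$, define

$$\theta(g)=\big(\beta_0+g_1,\ D_0-\gamma\gamma^T+(\gamma+g_2)(\gamma+g_2)^T,\ \phi_0\big)\in\Theta .$$

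Let $\zeta_i$ be the score of cluster $i$ in $g$ at zero. It is centered, and

$$|g^T\zeta_i|\le CM_i(|X_ig_1|+|Z_ig_2|).$$

Thus $|\zeta_i|\le CM_id^{1/2}$, and its covariance $\Sigma$ satisfies $\Sigma\preceq CI$. Since $|\gamma g_2^T+g_2\gamma^T|^2\ge2|\gamma|^2|g_2|^2$, Lemma 1(c) also gives $\Sigma\succeq cI$.

For $\bar\zeta=P_n\zeta_i$ we have $E|\bar\zeta|^2=\operatorname{tr}\Sigma/n$ and

$$\operatorname{var}|\bar\zeta|^2\le n^{-3}E|\zeta_i|^4+2n^{-2}\operatorname{tr}\Sigma^2=o(\epsilon^4).$$

Hence $c\epsilon^2\le|\bar\zeta|^2\le C\epsilon^2$ w.h.p.

Take $g=t\bar\zeta$ with $0\le t\le1$. The vector $\bar\zeta-\zeta_i/n$ is independent of cluster $i$, and its norm is $O_p(\epsilon)$ uniformly in $i$. The sub-Gaussian condition and a union bound give

$$\max_i(|X_ig_1|+|Z_ig_2|)=O_p\{\epsilon(\log n)^{1/2}+\epsilon^2\log n\}=o_p(1).$$

So w.h.p. $\theta(t\bar\zeta)\in\Theta_n$ for all such $t$. Taylor's theorem then yields

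$$\Lambda\ge t|\bar\zeta|^2-CP_nM_i(|X_ig_1|^2+|Z_ig_2|^2).$$

W.h.p. $M_i\le1/\epsilon$ for all $i$. By symmetrization and (7) with $L_i=M_i$, the matrices $P_nM_iX_i^TX_i$ and $P_nM_iZ_i^TZ_i$ therefore have operator norm at most $C$ w.h.p. Hence

$$\Lambda\ge(t-Ct^2)|\bar\zeta|^2\ge c\epsilon^2$$

for a small fixed $t$. Together with (15) and Step 2, this proves (14). ∎

## Appendix C: Proof of Proposition 2

The vectors $Z^Ty_i/2$ are normal with mean $2\beta$ and covariance $\Omega=4D+\phi I$. Let $W$ be their sample covariance with divisor $n$. Let $T$ be the within-cluster residual sum of squares divided by $2n$. Then $T$ is independent of $W$, and $W=\operatorname{diag}(5,1)+O_p(n^{-1/2})$. The variables $n^{1/2}(T-1)$ and $n^{1/2}(W_{22}-1)$ have centered normal limits with variances $1$ and $2$. In the true model, three coordinates per cluster carry information about $\phi$, which gives the oracle variance $2/3$.

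On the event $E_n=\{W\succ TI\}$, the MLE is interior, with $\hat\phi=T$ and $4\hat D=W-TI$. The observed information is block diagonal between $\beta$ and $(\Omega,\phi)$. Its second block is the quadratic form

$$\tfrac12\operatorname{tr}\{(W^{-1}\dot\Omega)^2\}+\dot\phi^2/T^2.$$

The score vanishes on $E_n$, so this form passes to Cholesky coordinates through the Jacobian alone.

Suppose that the second row of $\Gamma$ is set to zero. Let $t_1$ and $t_2$ be the changes in $\Gamma_{11}$ and $\phi$ from the MLE. Then $\dot\phi=t_2$ and

$$\dot\Omega_{11}=8\hat\Gamma_{11}t_1+t_2,\qquad \dot\Omega_{12}=4\hat\Gamma_{21}(t_1-\hat\Gamma_{11}),\qquad \dot\Omega_{22}=t_2-2(W_{22}-T).$$

The factor $2$ in the last expression comes from linearizing $D_{22}=\Gamma_{21}^2+\Gamma_{22}^2$.

Neither $t_1$ nor $t_2$ is penalized, so they minimize this form. Here $\hat\Gamma_{11}\to1$ in probability and $\hat\Gamma_{21}=O_p(n^{-1/2})$. The normal equations have a nonsingular limiting matrix and a right side of order $n^{-1/2}$. Up to $o_p(n^{-1/2})$, their solution is the minimizer of

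$$\tfrac1{50}(8t_1+t_2)^2+\tfrac12\{t_2-2(W_{22}-T)\}^2+t_2^2 .$$

This minimizer has $t_2=\tfrac23(W_{22}-T)$. Hence on $E_n$,

$$\check\phi=(T+2W_{22})/3+o_p(n^{-1/2}).$$

The pair $n^{1/2}\{(T+2W_{22})/3-1,\ W_{22}-T\}$ converges to a centered normal pair $(N_1,N_2)$ with $\operatorname{var}N_1=1$ and $\operatorname{cov}(N_1,N_2)=1$. Since $W_{12}^2=O_p(1/n)$, the event $E_n$ differs from $\{W_{22}>T\}$ by an event of vanishing probability. For $x>0$, the lower limit in the proposition is therefore at least

$$\Pr(N_1>x,\ N_2>0)\ge\tfrac12\{1-\Phi(x)\}.$$

For large $x$, this exceeds the upper tail probability of $N(0,2/3)$. ∎
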